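\documentclass[11pt]{article}
\usepackage[margin=0.9in]{geometry}
\usepackage{amsmath,amssymb,amsthm}
\usepackage{algorithmicx,algpseudocode}
\usepackage[ruled]{algorithm}
\usepackage[colorlinks=true,allcolors=blue]{hyperref}

\newtheorem{theorem}{Theorem}
\newtheorem{lemma}{Lemma}
\newtheorem{proposition}{Proposition}
\newtheorem{corollary}{Corollary}
\newtheorem{definition}{Definition}

\newcommand{\R}{\mathcal{R}}
\newcommand{\V}{\mathcal{V}}
\newcommand{\G}{\mathcal{G}}
\newcommand{\vare}{\varepsilon}
\newcommand{\AlgR}{\textsc{Alg-R}}
\newcommand{\AlgD}{\textsc{Alg-D}}
\newcommand{\Probe}{\textsc{Probe}}
\newcommand{\Settle}{\textsc{Settle}}

\title{\bfseries Nearly Information-Optimal Algorithms for\\ Range Searching over Arbitrary Ranges}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
This paper asks how many comparisons are needed to find a maximum-weight point in every range of a given family, when the weights of the $n$ points are hidden. If the family admits $V$ different answers, then $\log_2 V$ comparisons are necessary. We show that this bound is nearly attained for \emph{every} family, whatever the number and shape of its ranges.

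We give an always-correct randomized algorithm that makes $\log_2 V+O(n\log\log n)$ comparisons, and a deterministic one that makes $(1+\vare)\log_2 V+O(n/\vare+n\log\log n)$ comparisons. The same bounds hold for top-$k$ range reporting, for computing the greedy solution of any submodular function, and for every other problem whose answers form a polyhedral fan that coarsens the fan of all orderings. Given a distribution on the inputs, $\log_2 V$ can be replaced by the entropy of the answer.

Finally, we show that the fan condition cannot be weakened to convexity: some problems with convex answer classes have $\log_2 V=O(n^{0.8})$ and still require $\Omega(n\log n)$ comparisons deterministically.
\end{abstract}

\section{Introduction}
\label{section:introduction}

Reporting the best point in each of several query ranges is a basic task in computational geometry. In its offline form, the input consists of $n$ weighted points and a family $\R$ of ranges (subsets of the points), and the output is a maximum-weight point of every range.

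If the weights are hidden and have to be probed, then the main cost is the number of probes. Barman, Krishnamurthy, and Rahul~\cite{BKR21} studied this cost for intervals on a line, each probe being a noisy sample of one weight. They obtained tight worst-case bounds in terms of the hitting number of the intervals, and they proposed moving on to other ranges, such as rectangles. Underlying this is a general question: which feature of a range family governs the amount of probing that it requires?

We address this question for all families at once, in the model where a probe \emph{compares} two weights. Let $V$ be the number of different answers that $\R$ can produce as the weights vary. The quantity $\log V$ is the number of bits needed to store the answer, and is known as its effective entropy~\cite{GIK16}.\footnote{All logarithms are to base $2$.} It is also a lower bound on the number of comparisons. However, the known general algorithms do not come close to it. Their guarantees depend only on $n$ and on the number of ranges, $q$, and they are no better than sorting once $q\geq n^{1+\Omega(1)}$. For instance, the $\Theta(n^2)$ axis-parallel rectangles of an $n$-point grid with $r\geq2$ rows have $\log V=O(n\log r)$~\cite{BBD13}, which can be far below $n\log n$.

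\paragraph{Our Contributions and Techniques.}
We prove that learning the answer costs hardly more than storing it. Our results apply to a class that we call \emph{fan problems} (Definition~\ref{definition:fan}). It contains maximum and top-$k$ reporting for any family of ranges, and linear optimization over the base polytope of any submodular function. Sorting, multiple selection, orienting the edges of a graph by weight, and finding an optimal basis of a matroid or polymatroid are special cases.

\begin{itemize}
\item[(i)] Every fan problem with $V$ answers has an always-correct randomized algorithm that makes $\log V+O(n\log\log n)$ comparisons, in expectation and with high probability (Theorem~\ref{theorem:randomized}).
\item[(ii)] For each $\vare\in(0,1]$, it also has a deterministic algorithm that makes $(1+\vare)\log V+O(n/\vare+n\log\log n)$ comparisons (Theorem~\ref{theorem:deterministic}).
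\item[(iii)] No algorithm beats $\log V-1$, even with bounded error (Proposition~\ref{proposition:information}). Furthermore, (ii) fails if the answer classes are only required to be convex (Theorem~\ref{theorem:convex}).
\end{itemize}

The hidden constants are absolute. Hence, whenever $\log V=\omega(n\log\log n)$, the deterministic and the randomized complexity both equal $(1+o(1))\log V$, for each individual problem. As one consequence, the worst-case complexity for $q=n^{1+\alpha}$ ranges, with $0<\alpha<1$ fixed, is $(\alpha+o(1))\,n\log n$. Both upper bounds also hold in a stronger form: given any distribution $w$ on the answers, $\log V$ can be replaced by $\log(1/w(v))$, where $v$ is the true answer.

The algorithms follow a common template. As in quicksort, they repeatedly split groups of points at pivots. After a split, the problem breaks into independent \emph{blocks}, which can be computed without knowing the answer. Blocks of polylogarithmic size are set aside and sorted at the end. To avoid paying one comparison per point per split, we keep for each point a window of possible positions, and shrink it with comparisons selected by a weighted vote among experts.

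The main step is to show that few experts suffice. An expert names, for each point, the last pivot that will force us to examine that point. Such an expert errs at most once per point. The correct expert can be read off from the nested sequence of block partitions and a small amount of further data. Our key lemma (Lemma~\ref{lemma:chains}) shows that, given the answer, this entire sequence can be encoded in $O(n\log\log n)$ bits.

The results have three limitations. They count only comparisons, and the remaining computation takes exponential time or more. They concern exact comparisons, and do not change the sample bounds of~\cite{BKR21}. Lastly, we do not know whether the additive $n\log\log n$ can be lowered to $n$.

\paragraph{Related Work.}
With comparisons and arbitrary ranges, our problem is Fredman's \emph{set maxima} problem; see Graham, Yao, and Yao~\cite{GYY80}, where the bound $V\leq\binom{q+n-1}{n-1}$ appears. Goddard, Kenyon, King, and Schulman~\cite{GKKS93} give a randomized algorithm with $O(n\log(2+q/n))$ expected comparisons. This is optimal up to a constant factor for the worst family of $q$ ranges, when $n\leq q\leq n^2$. They also treat \emph{local sorting}, where all ranges have size two. Deterministic algorithms for special families appear in~\cite{Kom85,BMN92,BR18}. A recent preprint~\cite{SM26} finds set maxima deterministically with $O(n\log\log n)$ comparisons, and it too draws on~\cite{Fre76,MY16}. We claim no novelty for the classical case $q=O(n)$. To our knowledge, no bound in terms of the family's own $V$ was known for general families, even with randomization and with a constant factor in front of $\log V$.

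Fredman~\cite{Fre76} showed that an ordering known to lie in a set $\Gamma$ can be found with $\log|\Gamma|+2n$ comparisons. Moran and Yehudayoff~\cite{MY16} proved the analogue for distributions, and Kahn and Saks~\cite{KS84} treated sorting under partial information. Bounds with leading constant $1+o(1)$ are known for multiple selection~\cite{KMMS05} and partial order production~\cite{CFJ10}. Our theorems extend those of~\cite{Fre76,MY16} from sorting to all fan problems, with a larger additive term. For some particular problems that term is known to be unnecessary. Notably, Khanna, Putterman, and Song~\cite{KPS26} find minimum spanning trees deterministically with a linear number of comparisons.

Fan problems are the \emph{convex rank tests} of Morton et al.~\cite{MPS09}, and the description of their cones by partial orders is standard~\cite{PRW08}. We borrow weighted-median comparisons from~\cite{Fre76} and multiplicative penalties from Littlestone and Warmuth~\cite{LW94}. Lemma~\ref{lemma:chains} develops the observation behind the bound in~\cite{GYY80}, that an answer is determined by how often each point wins.

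\medskip
\noindent
\emph{Naive Algorithms:} One can always sort, using $n\log n$ comparisons. It is also tempting to imitate Fredman directly, by making a comparison that rules out half of the remaining answers. Such a comparison need not exist, since an answer says nothing about most pairs of points. Theorem~\ref{theorem:convex} shows that this obstacle is real: an argument has to use the way in which the answer classes fit together.

\section{Notation and Preliminaries}
\label{section:notation}

The points are the elements of $[n]$, where $n\geq16$. They have distinct hidden weights $\mu=(\mu_1,\ldots,\mu_n)$. A comparison of $a$ and $b$ reveals whether $\mu_a<\mu_b$. The problem to be solved, for example the family $\R$, is known in advance, and all other computation is free. We write $e_a$ for the $a$th unit vector and $\mathbf 1_X$ for the indicator vector of $X\subseteq[n]$.

\begin{definition}[Fan problem]
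\label{definition:fan}
A fan problem consists of a finite set $\V$ of answers and a strict partial order $\prec_v$ on $[n]$ for each $v\in\V$, such that the cones
\[
C_v=\{z\in\mathbb R^n : z_a\leq z_b \text{ whenever } a\prec_v b\}
\]
have the following properties.
\begin{itemize}
\item[(F1)] Every vector with distinct coordinates lies in exactly one cone $C_v$.
\item[(F2)] For all $u,v\in\V$, the intersection $C_u\cap C_v$ is a face of both $C_u$ and $C_v$.
\end{itemize}
The task is to find the \emph{true answer}, that is, the answer $v$ with $\mu\in C_v$.
\end{definition}

Write $V=|\V|$. Each answer is the true one for some ordering of the points, so $V\leq n!$.

\paragraph{Examples.}
The base polytope of a submodular function $f$ on $[n]$, with $f(\emptyset)=0$, consists of the vectors $u$ with $\sum_{a\in X}u_a\leq f(X)$ for all $X\subseteq[n]$ and with equality for $X=[n]$. Its vertex maximizing $\langle\mu,u\rangle$ is the \emph{greedy solution}: list the points by decreasing weight and give each its marginal value. The next proposition is standard, and we include its proof in Appendix~\ref{appendix:examples}.

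\begin{proposition}
\label{proposition:examples}
The following are fan problems.
\begin{itemize}
\item[(a)] Given nonempty ranges $R_1,\ldots,R_q\subseteq[n]$ and integers $1\leq k_j\leq|R_j|$, report for each $j$ the set of the $k_j$ heaviest points of $R_j$.
\item[(b)] Given a submodular function, report its greedy solution.
\end{itemize}
If all $k_j=1$ in (a), or if $f$ in (b) is monotone and integer-valued with $f([n])=q$, then $V\leq\binom{q+n-1}{n-1}$.
\end{proposition}

\paragraph{Blocks.}
Our algorithms record their progress in a vector $z$ that is known to lie in the cone of the true answer. The ties of $z$ indicate what remains to be done.

\begin{definition}[Blocks]
\label{definition:blocks}
Let $z\in C_v$. A pair $a\prec_v b$ is \emph{tied} at $z$ if $z_a=z_b$. The \emph{blocks} of $z$ are the connected components of the graph on $[n]$ whose edges are the tied pairs. We write $\Pi(z)$ for the partition into blocks.
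\end{definition}

The next lemma justifies this notation. It also shows that an algorithm that knows $z$ can compute $\Pi(z)$ without knowing the true answer. This is our only use of (F2).

\begin{lemma}
\label{lemma:blocks}
The partition $\Pi(z)$ is the same for all answers $v$ with $z\in C_v$.
\end{lemma}
\begin{proof}
Let $F_v$ be the smallest face of $C_v$ that contains $z$. Its linear span is cut out by the constraints that are tight at $z$. Hence this span consists of the vectors that are constant on each block, and so $F_v$ determines the blocks. Suppose that also $z\in C_u$. By (F2), $F_v$ is a face of $C_u\cap C_v$, and therefore of $C_u$. Thus $F_u\subseteq F_v$, and by symmetry $F_u=F_v$.
\end{proof}

\begin{lemma}
\label{lemma:split}
Let $v$ be the true answer and let $z\in C_v$ be an integer vector.
\begin{itemize}
\item[(a)] Suppose that, within each block of $z$, every point of a set $X$ is heavier than every point outside $X$. Then $z'=2z+\mathbf 1_X$ lies in $C_v$. Moreover, $\Pi(z')$ refines $\Pi(z)$, and each block of $z'$ is contained in $X$ or disjoint from $X$.
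\item[(b)] The vector $z$ and the order of the weights within each block of $z$ together determine $v$.
\end{itemize}
\end{lemma}
\begin{proof}
For each pair $a\prec_v b$ there are two cases. Either $z_a\leq z_b-1$, or the pair is tied at $z$. In the second case $a$ and $b$ lie in one block, and $\mu_a<\mu_b$.

For (a), the first case gives $z'_a<z'_b$ and the second gives $z'_a\leq z'_b$. Thus $z'\in C_v$. The pairs tied at $z'$ are exactly the pairs tied at $z$ that $X$ does not separate, which gives the remaining claims.

For (b), choose $r\in[0,1)^n$ with distinct coordinates, ordered like $\mu$ within each block. The same two cases show that $z+r\in C_v$. Since $z+r$ has distinct coordinates, it identifies $v$ by (F1).
\end{proof}

\section{Splitting along Blocks}
\label{section:template}

This section presents the template shared by our two algorithms, and then bounds the number of experts that they need. Throughout, let
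\[
\ell=\lceil\log n\rceil,\qquad H=5\ell,\qquad K=5\ell^2 .
\]
A block is \emph{large} if it has more than $K$ points, and \emph{small} otherwise.

\subsection{The Template}

Some points are designated as \emph{pivots}, and their order is always known. Together with two sentinels of weights $-\infty$ and $+\infty$, they cut the weight axis into open intervals, which we call \emph{buckets}. Every other point $x$ has a \emph{window} $J(x)$. This is an open interval, bounded by pivots or sentinels, that is known to contain $\mu_x$. Windows start as the whole axis and only shrink. By convention, the window of a pivot is empty.

A point is \emph{inside} an interval if its weight is. We call $x$ \emph{placed} if no pivot is inside $J(x)$. In both of our algorithms, a point that is placed between two probes is placed between all later probes as well. A block is \emph{active} if it is large and contains an unplaced point.

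Algorithm~\ref{algorithm:template} leaves three things open: how the pivots are obtained, how splitters are chosen, and the subroutine $\Probe(x,p)$, which makes comparisons that shrink $J(x)$. Line~\ref{line:side} needs no comparisons, because by then the splitter is not inside the window of any point of $B$.

\begin{algorithm}[h]
\small
\caption{Template for solving a fan problem}
\label{algorithm:template}
{\bf Input:} A fan problem on $[n]$ and comparison access to the weights. {\bf Output:} The true answer.
\begin{algorithmic}[1]
\State Set up the pivots, and let $z^0=0$
\For{$i=0,1,\ldots,H-1$}
  \State $X\gets\emptyset$
  \ForAll{active blocks $B\in\Pi(z^i)$}
    \State Choose a pivot $p$, the \emph{splitter} of $B$ in round $i$
    \State For each $x\in B$, call $\Probe(x,p)$ for as long as $p$ is inside $J(x)$
    \State Add to $X$ the points of $B$ that are heavier than $p$ \label{line:side}
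  \EndFor
  \State $z^{i+1}\gets 2z^i+\mathbf 1_X$
\EndFor
\State Sort each small block of $z^H$, and sort the placed points of each bucket \label{line:sort}
\State \Return the answer given by Lemma~\ref{lemma:split}(b) for $z^H$
\end{algorithmic}
\end{algorithm}

\begin{lemma}
\label{lemma:template}
Let $v$ be the true answer. Every $z^i$ lies in $C_v$, and $\Pi(z^{i+1})$ refines $\Pi(z^i)$. If no block of $z^H$ is active, then the template returns $v$. Line~\ref{line:sort} makes $O(n\log(K+b))$ comparisons, where $b$ is the largest number of placed points in a bucket.
\end{lemma}
\begin{proof}
The first two claims follow from Lemma~\ref{lemma:split}(a) by induction. After Line~\ref{line:sort}, we know the order of all the placed points, as well as the order within each small block. If no block is active, then we know the order within every block, and Lemma~\ref{lemma:split}(b) applies. Each point takes part in at most two sorts, of sizes at most $K$ and $b$.
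\end{proof}

Note that an active block of $z^i$ is contained in a block of $z^{i-1}$ that was active in round $i-1$, and lies entirely on one side of that block's splitter. We will use this to show that $H$ rounds are enough.

\subsection{Counting Experts}

Fix an answer $v$. A \emph{$v$-chain} is a sequence of partitions $(\Pi_0,\ldots,\Pi_{H-1})$ in which each partition refines the previous one and $\Pi_i=\Pi(z^i)$ for some $z^i\in C_v$. A single arbitrary partition of $[n]$ can take $\Theta(n\log n)$ bits to describe. By contrast, a whole $v$-chain takes only $O(n\log H)$ bits.

\begin{lemma}
\label{lemma:chains}
For every answer $v$, there are at most $(e(H+1))^{2n}$ $v$-chains.
\end{lemma}
\begin{proof}
For each chain, fix vectors $z^i\in C_v$ with $\Pi_i=\Pi(z^i)$, and let $\Pi_H$ be the partition into singletons. The blocks of $\Pi_i$ are the components of the pairs tied at $z^i$, and they are unions of parts of $\Pi_{i+1}$. By taking a spanning forest, we can therefore choose a set $T_i$ of exactly $|\Pi_{i+1}|-|\Pi_i|$ pairs $a\prec_v b$, all tied at $z^i$, such that merging the parts of $\Pi_{i+1}$ along $T_i$ produces $\Pi_i$. The sizes telescope, so $\sum_i|T_i|<n$. Encode the chain by the vectors
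\[
d_i=\sum_{(a\prec_v b)\in T_i}(e_b-e_a),\qquad 0\leq i<H .
\]
The array $(d_0,\ldots,d_{H-1})$ is the difference of two arrays of $nH$ nonnegative integers, each with sum at most $n$. Hence the number of codes is at most $\binom{nH+n}{n}^2\leq(e(H+1))^{2n}$.

It remains to show that the code determines the chain. Let $(\Pi'_i)$ be a chain with the same code, and let $y^i\in C_v$ be the vectors fixed for it. Computing $d_i$ from the pairs chosen for $(\Pi'_i)$ gives $\langle d_i,y^i\rangle=0$. Computing it from $T_i$ then gives
\[
\sum_{(a\prec_v b)\in T_i}\bigl(y^i_b-y^i_a\bigr)=0 .
\]
Every term is nonnegative, because $y^i\in C_v$. So every pair in $T_i$ is tied at $y^i$, and lies within a block of $\Pi'_i$.

Now use downward induction, starting from $\Pi_H=\Pi'_H$. Suppose that $\Pi_{i+1}=\Pi'_{i+1}$. Then each part of $\Pi_{i+1}$ and each pair of $T_i$ lies within a block of $\Pi'_i$, so $\Pi_i$ refines $\Pi'_i$. By symmetry, $\Pi_i=\Pi'_i$.
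\end{proof}

\begin{definition}[Pointer maps]
A map $\pi:[n]\to[n]$ is a \emph{pointer map} for $v$ if it can be obtained as follows. Take a $v$-chain, and give each large block $B$ of each $\Pi_i$ a label $p(i,B)\in[n]$. For each point $x$, let $\pi(x)$ be either $x$ itself or the label $p(i,B)$ of a large block that contains $x$. We write $\G_v$ for the set of pointer maps for $v$.
\end{definition}

The sets $\G_v$ depend only on the problem, so they are available before any comparison is made.

\begin{lemma}
\label{lemma:pointers}
Let $G=\bigl(2e^2(H+1)^3\bigr)^n$. Then $|\G_v|\leq G$ for every $v$, and $\log G=O(n\log\log n)$.
\end{lemma}
\begin{proof}
The $H$ partitions of a chain have at most $Hn/K=n/\ell$ large blocks in total. These can be labeled in at most $n^{n/\ell}\leq2^n$ ways. Each point then has at most $H+1$ choices. Multiply these counts by the bound of Lemma~\ref{lemma:chains}.
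\end{proof}

The last lemma of this section says that, in hindsight, one pointer map predicts almost every probe.

\begin{lemma}
\label{lemma:hindsight}
For every run of the template with true answer $v$, there is a map $\pi^*\in\G_v$ with the following property. If $x$ is ever probed, then $\pi^*(x)$ is a pivot by the end of the run. Moreover, $\pi^*(x)$ is inside $J(x)$ after every probe of $x$ except possibly the last.
\end{lemma}
\begin{proof}
By Lemma~\ref{lemma:template}, the partitions $\Pi(z^0),\ldots,\Pi(z^{H-1})$ form a $v$-chain. Label each active block with its splitter, and label the other large blocks arbitrarily. If $x$ is never probed, let $\pi^*(x)=x$. Otherwise, let $\pi^*(x)$ be the splitter $p$ in the last call $\Probe(x,p)$. Then $\pi^*\in\G_v$. Just before that last call, $p$ was inside $J(x)$. Since windows only shrink, $p$ was inside $J(x)$ at all earlier times too.
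\end{proof}

\section{Range Searching with Random Pivots}
\label{section:randomized}

Our first algorithm, $\AlgR$, receives a distribution $w$ on the answers. It fills in the template as follows.

\paragraph{Pivots and Splitters.}
The pivots are a uniformly random set of $\lceil n/\ell\rceil$ points. They are sorted at the start, with $O(n)$ comparisons, and never change. For a block $B$, let $P(B)$ be the set of pivots that are inside the window of some point of $B$. The splitter of $B$ is a median of $P(B)$.

\paragraph{Experts.}
Let $\bar w(v)=\frac12\left(w(v)+\frac1V\right)$. An \emph{expert} is a pair $(v,\pi)$ with $v\in\V$ and $\pi\in\G_v$. Its initial \emph{mass} is $\bar w(v)/G$. We write $W$ for the current total mass, so that initially $W\leq1$. While $x$ is being probed, the expert \emph{votes} for an interval if $\pi(x)$ is a pivot inside that interval.

\paragraph{Probes.}
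To probe $x$, choose a pivot $m$ inside $J(x)$ such that each of the two open intervals into which $m$ cuts $J(x)$ receives votes of mass at most $W/2$. A weighted median has this property. Compare $x$ with $m$, and shrink $J(x)$ accordingly. Then divide by $\ell$ the mass of every expert that does not vote for the new window.

\begin{theorem}
\label{theorem:randomized}
For every fan problem on $n$ points and every distribution $w$ on its answers, $\AlgR$ always returns the true answer $v$. On every input, it makes at most
\[
\log\frac1{w(v)}+O(n\log\log n)
\]
comparisons, both in expectation and with probability at least $1-n^{-3}$.
\end{theorem}
\begin{proof}
Each probe removes a pivot from a window, so the algorithm terminates. After a block $B$ is split, no window of a point of $B$ contains the splitter. Thus every block $B'\subseteq B$ of the next round has $|P(B')|\leq|P(B)|/2$. An active block $B$ of $z^H$ would satisfy $1\leq|P(B)|\leq n2^{-H}<1$. So there is none, and the output is correct by Lemma~\ref{lemma:template}.

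Let $N$ be the number of probes, each of which makes one comparison. In a probe, experts of mass at least $W/2$ do not vote for the new window. Hence the probe multiplies $W$ by at most $\frac12\left(1+\frac1\ell\right)$. On the other hand, the expert $(v,\pi^*)$ from Lemma~\ref{lemma:hindsight} is penalized at most once per point. Therefore
\[
\frac{\bar w(v)}{G}\,\ell^{-n}\leq\left(\frac{1+1/\ell}{2}\right)^N .
\]
Since $\ell\geq4$, we have $1-\log(1+1/\ell)\geq1-\frac{3}{2\ell}\geq\left(1+\frac3\ell\right)^{-1}$. Taking logarithms gives
\[
N\leq\left(1+\frac3\ell\right)\left(\log\frac1{\bar w(v)}+\log G+n\log\ell\right).
\]
The term $\log(1/\bar w(v))$ is at most $1+\log(1/w(v))$. It is also at most $1+\log V\leq1+n\ell$, so its product with $3/\ell$ is $O(n)$. By Lemma~\ref{lemma:pointers}, we get $N\leq\log(1/w(v))+O(n\log\log n)$ for every choice of the pivots.

It remains to bound the cost of Line~\ref{line:sort}. A fixed set of $3\ell^2$ points of consecutive ranks contains no pivot with probability at most $(1-1/\ell)^{3\ell^2}\leq e^{-3\ell}\leq n^{-4}$. So, with probability at least $1-n^{-3}$, every bucket has fewer than $3\ell^2$ points, and Line~\ref{line:sort} makes $O(n\log\log n)$ comparisons. Otherwise it makes $O(n\log n)$ comparisons, which contributes $O(1)$ to the expectation.
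\end{proof}

\section{Range Searching without Randomness}
\label{section:deterministic}

Randomness was needed only to keep the buckets small. A deterministic algorithm cannot fix its pivots in advance, since all the other points might fall into a single bucket. Our second algorithm, $\AlgD$, therefore creates pivots as it runs.

This raises two difficulties. First, an expert may point to a pivot that does not exist yet, so the votes can no longer be cut exactly in half. We handle this by letting each probe gain several bits at once. Second, new pivots keep appearing inside old windows, so we need a different way of bounding the number of rounds.

\subsection{Growing the Set of Pivots}

Initially there are no pivots, and no point is \emph{registered}. We run the subroutine $\Settle$ (Algorithm~\ref{algorithm:settle}) at the start and at the end of every probe. A point stays registered forever, even if it becomes a pivot.

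\begin{algorithm}[h]
\small
\caption{$\Settle$: registers points and creates pivots}
\label{algorithm:settle}
\begin{algorithmic}[1]
\While{the window of some unregistered point $x$ is a single bucket}
  \State Register $x$
  \If{that bucket now contains $2\ell+1$ registered points}
    \State Find their median and make it a pivot
    \State Shrink the window of each of the other $2\ell$ points to the new bucket containing it
  \EndIf
\EndWhile
\end{algorithmic}
\end{algorithm}

\begin{lemma}
\label{lemma:settle}
After each call of $\Settle$, a point is placed if and only if it is registered, and each bucket contains at most $2\ell$ placed points. Over all calls, at most $n/\ell$ pivots are created and $O(n)$ comparisons are made.
\end{lemma}
\begin{proof}
Whenever a bucket is divided, the windows of all its registered points are updated. So registered points are placed, and the converse is the exit condition of the loop. A bucket is divided as soon as it has $2\ell+1$ registered points. Once there is a pivot, every bucket has at least $\ell$ registered points, so there are at most $n/\ell$ pivots. Each costs $O(\ell)$ comparisons by linear-time selection~\cite{BFPRT73}.
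\end{proof}

In particular, after the initial call, a point can become placed only when that point itself is probed.

\subsection{The Deterministic Algorithm}

$\AlgD$ receives a distribution $w$ on the answers and a parameter $\vare\in(0,1]$. Let $\kappa=\lceil3/\vare\rceil+1$ and $M=2^\kappa$. Each point $x$ has a counter $c(x)\in\{0,\ldots,\ell\}$, which starts at $0$.

\paragraph{Splitters.}
The \emph{load} of an unplaced point $x$ is $2^{-c(x)}$, and the load of a placed point is $0$. Let $\psi(B)$ be the total load of a block $B$. To choose the splitter of $B$, assign each unplaced point of $B$ to some pivot inside its window. Then take a weighted median $p$ of the assigned pivots. Thus the points assigned to pivots lighter than $p$ have total load at most $\psi(B)/2$, and so do the points assigned to pivots heavier than $p$.

\paragraph{Experts.}
An expert is now a triple $(v,\pi,\rho)$, where $v\in\V$, $\pi\in\G_v$, and $\rho$ is an ordered list of at most $n/\ell$ distinct points. The list is a guess of the final sorted list of pivots. There are at most $(n+1)^{n/\ell}\leq4^n$ lists. The expert's initial mass is $w(v)/(4^nG)$, so again the total mass $W$ is initially at most $1$.

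While $x$ is being probed, the expert votes for the interval between pivots $a$ and $b$ if both of the following hold:
\begin{itemize}
\item $\rho$ contains all the current pivots, in their true order;
\item $\pi(x)$ appears in $\rho$ strictly between $a$ and $b$.
\end{itemize}
Here $a$ and $b$ may be sentinels, which we regard as the two ends of every list. An expert that votes for an interval also votes for every larger one, and it never votes for two disjoint intervals. Call an interval \emph{unpopular} if its votes have mass at most $W/M$.

\begin{lemma}
\label{lemma:pieces}
Let $p$ be a pivot inside $J(x)$. Then $J(x)$ can be cut at pivots, including $p$, into at most $2M$ open pieces, each of which is unpopular or a single bucket.
\end{lemma}
\begin{proof}
Start from the left end of $J(x)$. Repeatedly cut off the longest unpopular piece that begins at the current position, or a single bucket if there is no such piece. The interval spanned by two consecutive pieces is not unpopular, since otherwise the first of them would have been longer. Fewer than $M$ disjoint intervals can each receive mass greater than $W/M$. So there are at most $2M-1$ pieces. Finally, cut at $p$ if necessary. This can only divide an unpopular piece, and both of its parts are unpopular.
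\end{proof}

\begin{algorithm}[h]
\small
\caption{$\Probe(x,p)$ for $\AlgD$}
\label{algorithm:probe}
\begin{algorithmic}[1]
\If{$c(x)<\ell$} \Comment{an \emph{ordinary} probe}
  \State Cut $J(x)$ into pieces as in Lemma~\ref{lemma:pieces}
  \State Find the piece containing $x$ by binary search, and make it the new window $J(x)$
  \State Divide by $M$ the mass of every expert that does not vote for $J(x)$
  \State $c(x)\gets c(x)+1$
\Else \Comment{an \emph{exhaustive} probe}
  \State Find the bucket containing $x$ by binary search, and make it the new window $J(x)$
\EndIf
\State Call $\Settle$
\end{algorithmic}
\end{algorithm}

The probes are given in Algorithm~\ref{algorithm:probe}. This completes the description of $\AlgD$.

\begin{theorem}
\label{theorem:deterministic}
For every fan problem on $n$ points, every distribution $w$ on its answers, and every $\vare\in(0,1]$, the deterministic algorithm $\AlgD$ returns the true answer $v$ after at most
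\[
(1+\vare)\log\frac1{w(v)}+O\left(\frac n\vare+n\log\log n\right)
\]
comparisons.
\end{theorem}
\begin{proof}
We first prove correctness. Consider the splitting of a block $B$, whose load beforehand is $\psi$, at the pivot $p$. Fix one side of $p$, and let $\lambda$ be the load of the points on that side that are not probed. Their windows lie entirely on that side, and hence so do their assigned pivots. Thus $\lambda\leq\psi/2$. Every probed point loses at least half of its load. So the load on this side is afterwards at most $\lambda+(\psi-\lambda)/2\leq\frac34\psi$.

Loads never increase, and the total load starts at no more than $n\leq2^\ell$. An active block of $z^H$ would therefore have load at most $2^\ell(3/4)^{5\ell}<2^{-\ell}$. But each unplaced point has load at least $2^{-\ell}$. So there is no such block, and the output is correct by Lemma~\ref{lemma:template}.

Next we count the ordinary probes. If the new window is a single bucket, then $x$ is registered at once and is never probed again. So at most $n$ ordinary probes end in this way. Let $N$ be the number of the others. Each of them ends in an unpopular piece, and so reduces the total mass from $W$ to at most $2W/M$. Masses never increase.

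Let $\pi^*$ be the map from Lemma~\ref{lemma:hindsight}, and let $\rho^*$ be the final sorted list of pivots. By Lemma~\ref{lemma:settle}, $(v,\pi^*,\rho^*)$ is an expert. At all times, $\rho^*$ contains the current pivots in their true order. Hence this expert votes for the new window in every ordinary probe of $x$, unless that probe is the last probe of $x$. It is thus penalized at most $n$ times, and
\[
\frac{w(v)}{4^nG}\,M^{-n}\leq\left(\frac2M\right)^N,
\qquad\text{that is,}\qquad
(\kappa-1)N\leq\log\frac1{w(v)}+\log G+(\kappa+2)n .
\]

The binary search in an ordinary probe makes at most $\log(2M)=\kappa+1$ comparisons. A point has at most one exhaustive probe. That probe makes at most $\ell$ comparisons, and it follows $\ell$ ordinary probes of the same point, so we charge one comparison to each of them. The binary searches therefore cost at most
\[
(\kappa+2)(N+n)\leq\frac{\kappa+2}{\kappa-1}\left(\log\frac1{w(v)}+\log G+(\kappa+2)n\right)+(\kappa+2)n .
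\]
Here $\frac{\kappa+2}{\kappa-1}\leq1+\vare$, $\kappa=O(1/\vare)$, and $\log G=O(n\log\log n)$. Finally, by Lemmas~\ref{lemma:template} and~\ref{lemma:settle}, the calls of $\Settle$ and Line~\ref{line:sort} of the template add $O(n\log\log n)$ comparisons.
\end{proof}

\subsection{Consequences}

Take $w$ to be uniform. In Theorem~\ref{theorem:deterministic}, take $\vare=\sqrt{n/\log V}$ if $\log V>n$, and $\vare=1$ otherwise. This gives the following.

\begin{corollary}
\label{corollary:uniform}
Every fan problem with $V$ answers, and in particular maximum or top-$k$ reporting for every family of ranges, can be solved with $\log V+O(n\log\log n)$ expected comparisons. It can be solved deterministically with $\log V+O\bigl(\sqrt{n\log V}+n\log\log n\bigr)$ comparisons.
\end{corollary}

For local sorting on a graph, $V$ is the number of acyclic orientations. For a submodular function, it is the number of vertices of the base polytope. Since $\binom{q+n-1}{n-1}\leq(e(1+q/n))^n$, Proposition~\ref{proposition:examples} also gives an explicit bound.

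\begin{corollary}
\label{corollary:q}
The maxima of any $q$ ranges, and the greedy solution of any integer polymatroid of rank $q$, can be found deterministically with
\[
n\log\left(1+\frac qn\right)+O\left(n\sqrt{\log\left(2+\frac qn\right)}+n\log\log n\right)
\]
comparisons. With randomization, the square-root term can be dropped.
\end{corollary}

Other choices of $w$ exploit prior knowledge. We can take $w$ to be uniform on the answers that are still possible, or to be the distribution of the answer.

\begin{corollary}
\label{corollary:prior}
If the ordering of the weights is known to lie in an arbitrary set $\Gamma$, then Corollary~\ref{corollary:uniform} holds with $V$ replaced by the number of answers that arise from $\Gamma$. If the weights are drawn from a known distribution, then it holds in expectation with $\log V$ replaced by the Shannon entropy of the answer.
\end{corollary}

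\section{Lower Bounds}
\label{section:lower-bounds}

We first record the standard counting bound, which matches the leading terms above. We then show that property (F2) cannot be dropped.

\subsection{The Information Bound}

\begin{proposition}
\label{proposition:information}
Suppose that a randomized algorithm makes at most $t$ comparisons and solves a fan problem with probability at least $2/3$ on every input. Then $t\geq\log V-1$. For $n\leq q\leq n^2$, some family of at most $q$ ranges has $\log V\geq n\log(q/n)-O(n)$.
\end{proposition}
\begin{proof}
Choose one input for each answer. For some fixed value of its random bits, the algorithm is correct on at least $2V/3$ of these inputs. With these bits fixed it has at most $2^t$ different outputs, so $2^t\geq2V/3$.

For the second claim, let $k=\lfloor q/n\rfloor$. Partition the points into groups of sizes between $k$ and $2k$, and let the ranges be all the pairs within a group. There are at most $nk\leq q$ ranges, and an answer is an ordering of every group. A group of size $s$ contributes $\log s!\geq s\log(k/e)$ to $\log V$, so $\log V\geq n\log(k/e)$.
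\end{proof}

Likewise, by Shannon's source coding bound, an always-correct algorithm needs on average at least as many comparisons as the entropy of the answer. So the leading terms in Corollaries~\ref{corollary:uniform} and~\ref{corollary:prior} are optimal for every problem. The leading term in Corollary~\ref{corollary:q} is optimal in the worst case when $n\leq q\leq n^2$.

\subsection{Convexity Is Not Enough}

The construction uses the recursive majority-of-four function, whose subcube partition is due to Savick\'y~\cite{Sav02}; see also~\cite{KRS15}. We combine it with a standard adversary that pushes points down a binary tree, as in~\cite{BCR96}.

For bits $b_1,\ldots,b_4$, let $g(b_1,b_2,b_3,b_4)=1$ if $2b_1+b_2+b_3+b_4\geq3$, and $0$ otherwise. Let $g_k$ be the function of $4^k$ bits computed by a complete depth-$k$ tree of $g$-gates. Call a Boolean function \emph{evasive} if an adversary can assign its variables, in any order in which they are requested, so that the function remains nonconstant until the last one is assigned.

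\begin{lemma}
\label{lemma:majority}
The function $g_k$ is evasive. Its domain can be partitioned into subcubes, each fixing exactly $3^k$ variables, on each of which $g_k$ is constant.
\end{lemma}
\begin{proof}
Composing evasive functions on disjoint variables gives an evasive function. Indeed, follow the strategy of each inner function, and set its last variable so as to produce the value that the outer strategy asks for. For $g$, answer $1$ to the first request. What remains is $b_2\vee b_3\vee b_4$ or has the form $b_1\vee(b_i\wedge b_j)$. These are compositions of the evasive functions AND and OR. Hence $g$ is evasive, and so is $g_k$.

The subcubes $110{*}$, $1{*}10$, $10{*}1$, and ${*}111$ partition $g^{-1}(1)$, and their bitwise complements partition $g^{-1}(0)$. For $g_k$, choose one of these eight subcubes at the root. For each of the three children whose value it fixes, recursively choose a subcube with that value. Leave the fourth child free. Every input lies in exactly one of the resulting subcubes.
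\end{proof}

\begin{theorem}
\label{theorem:convex}
For infinitely many $n$, there is a collection of $V$ partial orders on $[n]$ that satisfies (F1) and has $\log V=O(n^{0.8})$, but for which every deterministic algorithm needs $\Omega(n\log n)$ comparisons to find the true answer.
\end{theorem}
\begin{proof}
For $k\geq2$, take $4^k$ \emph{data points} and $2^k-1$ \emph{markers}. The markers cut the weight axis into $2^k$ gaps. The \emph{bit} of a data point is the parity of the index of its gap. The answer consists of the order of the markers, the subcube of Lemma~\ref{lemma:majority} that contains the vector of bits, and the gaps of the $3^k$ data points whose bits this subcube fixes.

The orderings with a given answer are exactly those in which the markers are in the given order and these $3^k$ points are in the given gaps. They are the linear extensions of a partial order, so (F1) holds. The number of answers is at most $(2^k)!\,(4^k\cdot2^k)^{3^k}$. Thus $\log V=O(k3^k)=O(n^{0.8})$.

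The adversary fixes the order of the markers. It views the gaps as the leaves, and the markers as the internal nodes, of a complete binary search tree of depth $k$. Each data point sits at a node, initially the root, and may end up in any gap below that node. Points in the same gap are ordered by index. If the outcome of a comparison is not yet determined, then the adversary determines it by the following moves.
\begin{itemize}
\item If a data point is compared with a marker in its subtree, or with a data point strictly below it, then it moves to a child whose subtree does not contain the other point.
\item If two data points at the same internal node are compared, then they move to different children.
\end{itemize}
In addition, when a point reaches depth $k-1$, the adversary requests its bit from the strategy of Lemma~\ref{lemma:majority}. It immediately sends the point to the child leaf of that parity.

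A comparison causes at most two of the listed moves, and a point needs $k-1$ of them before its bit is assigned. So after fewer than $4^k(k-1)/2$ comparisons, some bits are unassigned. These bits can still take any combination of values. Since $g_k$ is evasive, both of its values remain possible. The answer determines the value of $g_k$, so the algorithm cannot have finished.
\end{proof}

The theorems also do not extend to Pareto-optimal points under vector weights, the second problem considered in~\cite{BKR21}. With two coordinates and a single range there are at most $2^n$ answers, but $\Omega(n\log n)$ comparisons are needed~\cite{KLP75}.

\section{Conclusion and Future Work}

For every family of ranges, and more generally for every fan problem, the randomized comparison complexity equals the number of bits in the answer up to an additive $O(n\log\log n)$. Deterministic algorithms come within a further factor of $1+o(1)$.

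The main question left open is whether $O(n+\log V)$ comparisons always suffice. An additive term of order $n$ is necessary, since finding a single maximum takes $n-1$ comparisons although $V=n$. It would also be interesting to remove the factor $1+\vare$ from the deterministic bound, and to find geometric families for which the experts can be simulated in polynomial time.

\appendix
\section{Missing Proof from Section~\ref{section:notation}}
\label{appendix:examples}

\begin{proof}[Proof of Proposition~\ref{proposition:examples}]
Let $Q\subset\mathbb R^n$ be a polytope each of whose edges is parallel to some $e_a-e_b$. We claim that finding the vertex of $Q$ that maximizes $\langle\mu,\cdot\rangle$ is a fan problem.

The normal cone at a vertex $v$ is defined by the inequalities $\langle z,u-v\rangle\leq0$, where $u$ ranges over the neighbors of $v$. Each of these has the form $z_a\leq z_b$. The cone is full-dimensional, so these relations contain no cycle. Let $\prec_v$ be their transitive closure; then the normal cone is $C_v$. A vector with distinct coordinates is orthogonal to no edge, so it has a unique maximizer. This gives (F1). The normal cones of any polytope form a fan~\cite[Chapter~7]{Zie95}, which gives (F2).

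Part (b) follows because every edge of the base polytope of a submodular function is parallel to some $e_a-e_b$~\cite{Fuj05}.

For part (a), let $Q_j$ be the convex hull of the vectors $\mathbf 1_S$ with $S\subseteq R_j$ and $|S|=k_j$, and let $Q=Q_1+\cdots+Q_q$. The edges of each $Q_j$ have the required directions. So do the edges of $Q$, since each of them is parallel to an edge of a summand. The maximizing vertex of $Q$ is the sum of the maximizing vertices of the $Q_j$, which are the indicator vectors of the sets to be reported. A vertex of a Minkowski sum decomposes uniquely into points of the summands. Hence the vertices of $Q$ correspond one-to-one to the possible reports.

In the two cases named in the last claim, every vertex is a nonnegative integer vector with coordinate sum $q$. There are $\binom{q+n-1}{n-1}$ such vectors.
\end{proof}

\end{document}
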